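\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{keytheorems}

\newkeytheorem{theorem}[style=plain]
\newkeytheorem{corollary}[style=plain, sibling=theorem]
\newkeytheorem{lemma}[style=plain, sibling=theorem]
\newkeytheorem{definition}[style=definition, sibling=theorem]
\newcommand{\m}{\mathbf}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Unequal Yet Unified: Hamming Kernels \\ on Arbitrary Categorical Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Optimization (BO) over categorical variables usually relies on kernels built either from the Hamming distance or from the Laplacian of the Hamming graph. \citet{doumont2025} proved that the two constructions give the same class when all variables have equally many categories, and showed by an example that this can fail otherwise. We extend their theorem to arbitrary numbers of categories. On every space with $n$ variables, the Hamming kernels are exactly the non-negative combinations of $n+1$ closed-form kernels, which become the eigenprojections of the Laplacian when the sizes are equal. Positive semi-definiteness is therefore decided by $n+1$ inequalities, against up to $2^n$ in the standard criterion. From this classification, we derive an exact condition for transferring kernels between spaces, determine which graph kernels are Hamming kernels, and show that no other graph can restore the original equivalence. Finally, we prove that every normalized Hamming kernel is within $O(d/n)$, at distance $d$, of a mixture of heat kernels and their negatively correlated counterparts. This rate is optimal for every choice of sizes.
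\end{abstract}

\section{Introduction}
Many expensive design problems consist of a list of categorical choices, and the choices rarely offer equally many options. A chemical process, for instance, may involve two reactor types, five solvents and twenty catalysts. Bayesian Optimization (BO) treats such problems with a Gaussian Process (GP) model, whose main ingredient is a kernel on the space of choices.

Two constructions of this kernel are in common use. \texttt{CASMOPOLITAN} \citep{wan2021} and \texttt{Bounce} \citep{papenmeier2023} apply a function to the Hamming distance, whereas \texttt{COMBO} \citep{oh2019} applies a function $\Phi$ to a graph Laplacian. The first construction is cheap to evaluate, but does not say which functions give valid covariances. The second is valid for every non-negative $\Phi$.

\citet[Theorem~9]{doumont2025} connected the two: if all variables have the same number of categories, Hamming kernels and $\Phi$-kernels coincide. This describes every Hamming kernel by $n+1$ freely chosen non-negative numbers, where $n$ is the number of variables. Their proof uses symmetries that permute the variables. Such symmetries are unavailable between variables of different sizes, and the same paper gives a Hamming kernel on a $2\times2\times4$ space that is not a $\Phi$-kernel.

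We show that the description by $n+1$ free non-negative numbers holds on every categorical space, once the eigenprojections of the Laplacian are replaced by suitable kernels. After recalling the setting and earlier results (Section~\ref{sec:background}), we state this classification and its consequences, together with a sharp approximation theorem that relates all Hamming kernels to heat kernels (Section~\ref{sec:framework}). We then work through small examples (Section~\ref{sec:examples}) and discuss the scope of the results (Section~\ref{sec:conclusion}).

\section{Background and related work} \label{sec:background}
This section fixes the input space (Section~\ref{sec:setting}), recalls the two classes of kernels (Section~\ref{sec:classes}), and reviews what is known about them (Section~\ref{sec:known}).

\subsection{Combinatorial Bayesian optimization} \label{sec:setting}
BO optimizes a costly function $f:\X\to\R$ by repeatedly fitting a GP to past evaluations and using it to choose the next one. Our concern is the kernel of this GP. We take
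\[
\X=\X_1\times\dots\times\X_n,\qquad g_i=|\X_i|,\qquad 2\le g_1\le\dots\le g_n<\infty,
\]
and call $g_1,\dots,g_n$ the \emph{sizes}. Sorting the variables by size loses no generality, and the order is used throughout. We write $[r]=\{1,\dots,r\}$, with $[0]=\emptyset$, and denote the Hamming distance by $h(\m x,\m x')=|\{i:x_i\ne x_i'\}|$. Functions on $\X\times\X$ are identified with matrices, and a \emph{kernel} is always symmetric positive semi-definite. The identity and all-ones matrices are $\m I$ and $\m J$ on $\X$, and $\m I_i$ and $\m J_i$ on $\X_i$.

\subsection{Hamming- and graph-based kernels} \label{sec:classes}

\begin{definition}
A \emph{profile} is a function $\kappa:\{0,\dots,n\}\to\R$. Matrices of the form $\m K_\kappa(\m x,\m x')=\kappa(h(\m x,\m x'))$ are called \emph{radial}. If $\m K_\kappa$ is positive semi-definite, we call it a \emph{Hamming kernel} and say that $\kappa$ is \emph{valid} on $\X$.
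\end{definition}

The \emph{Hamming graph} joins the points of $\X$ at distance one. For $S\subseteq[n]$, define
\[
\m E_S=\bigotimes_{i=1}^n
\begin{cases}\m I_i-\m J_i/g_i,& i\in S,\\ \m J_i/g_i,& i\notin S,\end{cases}
\qquad\qquad \lambda_S=\sum_{i\in S}g_i.
\]
The $\m E_S$ are non-zero, mutually orthogonal projections that sum to $\m I$. The Hamming graph is the Cartesian product of complete graphs with Laplacians $g_i\m I_i-\m J_i$, so its Laplacian is $\m\Delta=\sum_S\lambda_S\m E_S$.

\begin{definition}
For $\Phi:\R\to[0,\infty)$, the \emph{$\Phi$-kernel} \citep{smola2003} is
\begin{equation}\label{eq:phi}
\Phi(\m\Delta)=\sum_{S\subseteq[n]}\Phi(\lambda_S)\,\m E_S.
\end{equation}
\end{definition}

The choice $\Phi(\lambda)=e^{-\beta\lambda}$ with $\beta>0$ gives the heat kernel \citep{kondor2002}. The choice $\Phi(\lambda)=(c+\lambda)^{-\alpha}$ on $[0,\infty)$, with $c,\alpha>0$, gives the graph Mat\'ern kernel \citep{borovitskiy2021}.

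\subsection{Existing classifications} \label{sec:known}

\paragraph{Equal sizes}
If $g_1=\dots=g_n$, the Hamming kernels are exactly those in Equation~\ref{eq:phi} \citep[Theorem~9]{doumont2025}. In coding theory, this is the expansion in Krawtchouk polynomials of \citet{delsarte1973}. The binary case is also treated by \citet{borovitskiy2023} and \citet{damase2026}.

\paragraph{Unequal sizes}
A sufficient condition for validity comes from evaluating a Euclidean isotropic kernel on one-hot encodings \citep[Proposition~7]{doumont2025}, provided that it is positive semi-definite in the dimension of the encoding. The standard exact criterion views $\X$ as a product of Hamming schemes, as in work on mixed orthogonal arrays and codes \citep{sloane1996,brouwer1998,shi2026,zhang2026}. If the distinct sizes occur $n_1,\dots,n_t$ times, this criterion consists of $\prod_j(n_j+1)$ inequalities, which is $2^n$ when all sizes differ. Radial matrices are also known not to be closed under multiplication in this setting, a fact usually phrased as the non-reflexivity of the Hamming partition \citep{gluesing2015,xu2021}. We know of no earlier determination of the irredundant inequalities or of the extreme kernels.

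\paragraph{Mixture representations}
\citet{schoenberg1938} showed that the continuous isotropic kernels valid in every Euclidean dimension are mixtures of RBF kernels. For categorical spaces with equal sizes, a quantitative analog follows from the finite de Finetti theorem of \citet{diaconis1980}; see also \citet{bobkov2005}. For unequal sizes, we build the mixing measure by conditioning on part of the variables. This idea is due to work on de Finetti theorems with constraints \citep{brandao2017,berta2023}, where the entropy bounds give errors of order $d/\sqrt n$ for $d$ variables. A different analysis gives us the optimal order $d/n$.

\section{Unifying framework for arbitrary sizes} \label{sec:framework}
We first construct $n+1$ radial matrices (Section~\ref{sec:elementary}) and show that they generate all Hamming kernels (Section~\ref{sec:main}). We then draw consequences (Section~\ref{sec:insights}), compare the result with graph-based kernels (Section~\ref{sec:compare}), and return to heat kernels (Section~\ref{sec:mixtures}).

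\subsection{Elementary Hamming kernels} \label{sec:elementary}
Let $H_a$ be the complete homogeneous symmetric polynomial of degree $a$, that is, the sum of all monomials of degree $a$ in its arguments. In particular, $H_0=1$.

\begin{definition}
The \emph{elementary Hamming kernels} $\m Z_0,\dots,\m Z_n$ are the radial matrices with profiles $z_0(d)=1/|\X|$ and
\begin{equation}\label{eq:z}
z_r(d)=\frac{1}{g_{r+1}\cdots g_n}\sum_{j=0}^{r}(-1)^{r-j}\,H_{r-j}\!\left(\frac1{g_r},\dots,\frac1{g_n}\right)\binom{n-d}{j},\qquad 1\le r\le n.
\end{equation}
The \emph{spectral coefficients} of a profile $\kappa$ are
\begin{equation}\label{eq:a}
a_r(\kappa)=\sum_{d=0}^n\kappa(d)\;[t^d]\left((1-t)^r\prod_{i>r}\bigl(1+(g_i-1)t\bigr)\right),\qquad 0\le r\le n,
\end{equation}
where $[t^d]$ extracts the coefficient of $t^d$.
\end{definition}

The matrix with profile $\binom{n-d}{j}$ counts the sets of $j$ variables on which two points agree. Thus $\m Z_r$ is an additive kernel of order $r$ with alternating corrections of lower order. That it is positive semi-definite is part of the next theorem.

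\subsection{Every Hamming kernel has a spectral form} \label{sec:main}
The following is our main result.

\begin{theorem}[store=main]\label{thm:main}
Let $2\le g_1\le\dots\le g_n$ be arbitrary.
\begin{enumerate}
\item[(i)] The Hamming kernels on $\X$ are exactly the matrices
\[
\m K^\Phi=\sum_{r=0}^n\Phi(g_1+\dots+g_r)\,\m Z_r,\qquad \Phi:\R\to[0,\infty).
\]
Moreover, $\m K^\Phi$ is the only radial matrix that agrees with $\Phi(\m\Delta)$ on the ranges of $\m E_{[0]},\dots,\m E_{[n]}$.
\item[(ii)] Every radial matrix has the unique expansion $\m K_\kappa=\sum_r a_r(\kappa)\m Z_r$. Its smallest and largest eigenvalues are $\min_r a_r(\kappa)$ and $\max_r a_r(\kappa)$. Hence $\kappa$ is valid if and only if $a_r(\kappa)\ge0$ for $r=0,\dots,n$, and none of these inequalities is redundant.
\item[(iii)] If all sizes are equal, then $\m K^\Phi=\Phi(\m\Delta)$ for every $\Phi$.
\end{enumerate}
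\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:main}.
\end{proof}

Parts (i) and (iii) contain Theorem~9 of \citet{doumont2025} as a special case. In place of symmetry, the proof uses an exchange identity. Let $\theta_S$ be the eigenvalue of a radial matrix on the range of $\m E_S$. Then, for $i<j$ and $R\subseteq[n]\setminus\{i,j\}$,
\begin{equation}\label{eq:exchange}
\theta_{R\cup\{j\}}=\frac{g_i}{g_j}\,\theta_{R\cup\{i\}}+\left(1-\frac{g_i}{g_j}\right)\theta_{R\cup\{i,j\}}.
\end{equation}
For $g_i=g_j$, this says that the two variables are interchangeable. For $g_i<g_j$, the right-hand side is still a convex combination, so positivity can be passed from one eigenvalue to another.

\subsection{Consequences for kernel design} \label{sec:insights}

\subsubsection{Validity can be tested in quadratic time}
Consecutive polynomials in Equation~\ref{eq:a} differ in one linear factor, so all spectral coefficients can be computed in $O(n^2)$ arithmetic operations. They decide both semi-definiteness and strict definiteness of the $|\X|\times|\X|$ matrix $\m K_\kappa$. Conversely, treating them as non-negative hyperparameters reaches every Hamming kernel exactly once.

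\subsubsection{Ordinal and continuous inputs can be added}
The classification is unchanged in the presence of further inputs, except that the coefficients become kernels. The statement is modeled on that of \citet{berg2017} for spheres.

\begin{corollary}[store=mixed]\label{cor:mixed}
Let $\mathcal Y$ be any set, and let $k((\m x,y),(\m x',y'))$ be a real function that depends on $\m x,\m x'\in\X$ only through $h(\m x,\m x')$. Then $k$ is a kernel on $\X\times\mathcal Y$ if and only if
\[
k((\m x,y),(\m x',y'))=\sum_{r=0}^n\m Z_r(\m x,\m x')\,c_r(y,y')
\]
for some kernels $c_0,\dots,c_n$ on $\mathcal Y$. These kernels are unique.
\end{corollary}
\begin{proof}
Deferred to Appendix~\ref{app:mixed}.
\end{proof}

Applied repeatedly, the corollary also classifies kernels that use a separate Hamming distance for each of several groups of variables.

\subsubsection{Transfer between spaces is governed by majorization}
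A valid profile stays valid when categories are deleted. It can also stay valid when some variables gain categories and others lose them, and the exact condition is as follows.

\begin{theorem}[store=transfer]\label{thm:transfer}
Let $\X$ and $\X'$ have sizes $g_1\le\dots\le g_n$ and $g'_1\le\dots\le g'_n$. Every profile valid on $\X$ is valid on $\X'$ if and only if
\[
\sum_{i>r}\frac1{g'_i}\;\ge\;\sum_{i>r}\frac1{g_i}\qquad\text{for } r=0,\dots,n-1.
\]
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:transfer}.
\end{proof}

In particular, the set of valid profiles determines the sizes.

\subsection{Comparing Hamming- and graph-based approaches} \label{sec:compare}
We now determine what remains of the literal equivalence between the two classes. The answer depends on an arithmetic property of the sizes.

\begin{definition}
A \emph{collision} is a pair of disjoint sets $S,T\subseteq[n]$ with $\lambda_S=\lambda_T$ such that the multisets $\{g_i:i\in S\}$ and $\{g_i:i\in T\}$ differ. Its \emph{length} is $|S|+|T|$.
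\end{definition}

\begin{theorem}[store=compare]\label{thm:compare}
Suppose that the sizes are not all equal.
\begin{enumerate}
\item[(i)] A $\Phi$-kernel is a Hamming kernel if and only if $\Phi$ is affine on each three-point set
\[
\{\lambda_R+g_i,\ \lambda_R+g_j,\ \lambda_R+g_i+g_j\},\qquad g_i<g_j,\quad R\subseteq[n]\setminus\{i,j\}.
\]
In particular, this never happens if $\Phi$ is strictly convex on $[0,\infty)$.
\item[(ii)] If there is no collision, the Hamming kernels form a proper subclass of the $\Phi$-kernels. Otherwise, neither class contains the other, and their intersection spans a space of dimension between $3$ and $\nu$, where $\nu\le\min(n,2g_n)$ is the least length of a collision.
\item[(iii)] If $\m K$ and $\m K^2$ are both radial, then $\m K\in\operatorname{span}(\m I,\m J)$. Consequently, if all heat kernels of an undirected weighted graph on $\X$ are Hamming kernels, then all pairs of distinct nodes have the same weight. No such graph has the Hamming kernels as its class of $\Phi$-kernels.
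\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:compare}.
\end{proof}

By (i), the heat kernel with a single $\beta$ and the graph Mat\'ern kernel are Hamming kernels only when all sizes are equal. By (ii), one collision confines the common kernels to at most $2g_n$ dimensions, however large $n$ is. By (iii), the kernels $\m Z_r$ cannot be avoided by reweighting the Hamming graph or by choosing another graph.

\subsection{Hamming kernels are close to mixtures of heat-type kernels} \label{sec:mixtures}
Consider the \emph{geometric} profile $\kappa(d)=\rho^d$. Its matrix is $\bigotimes_i((1-\rho)\m I_i+\rho\m J_i)$, and each factor is a principal submatrix of it. The profile is therefore valid exactly when $\rho$ lies in
\[
\mathcal I=\left[-\frac1{g_n-1},\,1\right].
\]
For $0<\rho<1$, it is the RBF kernel after one-hot encoding. Up to scale, it is then a heat kernel with one parameter $\beta_i$ per variable, given by $e^{-\beta_ig_i}=(1-\rho)/(1+(g_i-1)\rho)$ \citep[Theorem~5]{doumont2025}. The remaining values of $\rho$ give the two limits of these heat kernels and their negatively correlated counterparts. At distances small compared with $n$, this family accounts for every Hamming kernel.

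\begin{theorem}[store=mixture]\label{thm:mixture}
Let $n\ge2$ and let the sizes be arbitrary.
\begin{enumerate}
\item[(i)] For every valid profile with $\kappa(0)=1$, there is a probability measure $\mu$ on $\mathcal I$ such that
\[
\left|\kappa(d)-\int\rho^d\,\mathrm d\mu(\rho)\right|\le\frac{16\,(d-1)}{n-1}\qquad\text{for } d=1,\dots,n.
\]
\item[(ii)] For every integer $2\le D\le n$, there is a valid profile with $\kappa(0)=1$ such that every probability measure $\mu$ on $[-1,1]$ satisfies
\[
\max_{1\le d\le D}\left|\kappa(d)-\int\rho^d\,\mathrm d\mu(\rho)\right|\ge\frac{D-1}{120\,n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:mixture}.
\end{proof}

The essential point in (i) is that $\mu$ is supported on $\mathcal I$, so the approximation is itself a kernel on $\X$. Restricting to a binary subcube and applying \citet{diaconis1980} only gives a measure on $[-1,1]$.

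\section{Worked examples} \label{sec:examples}

\paragraph{Sizes $(2,3)$}
Listing the values at $d=0,1,2$, Equation~\ref{eq:z} gives
\[
z_0=\tfrac16(1,1,1),\qquad z_1=\tfrac1{18}(7,1,-5),\qquad z_2=\tfrac19(4,-2,1).
\]
The valid profiles are their non-negative combinations. There is no collision, so every Hamming kernel is a $\Phi$-kernel, although the converse fails.

\paragraph{Sizes $(2,2,4)$}
The counterexample of \citet[Appendix~A.3]{doumont2025} has profile $(10,6,4,3)$ and distinct eigenvalues $77,15,9,5,3,1$. Its spectral coefficients are $(77,15,5,1)$, and Equation~\ref{eq:exchange} gives the other two eigenvalues as $3=(5+1)/2$ and $9=(15+3)/2$. That paper describes the $\Phi$-kernels on this space as a strictly smaller class. Theorem~\ref{thm:compare} shows that the classes are in fact incomparable, and that their intersection spans exactly $\operatorname{span}(\m I,\m J,\m\Delta)$.

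\paragraph{From sizes $(2,6)$ to sizes $(3,3)$}
The second space cannot be obtained from the first by deleting categories. Nevertheless, Theorem~\ref{thm:transfer} applies, because $\frac13\ge\frac16$ and $\frac13+\frac13=\frac12+\frac16$. Explicitly, the spectral coefficients on the second space are $a_0'=\frac34a_0+\frac14a_2$, $a_1'=\frac12a_1+\frac12a_2$ and $a_2'=a_2$.

\section{Discussion and conclusion} \label{sec:conclusion}
We have classified the Hamming kernels on every finite categorical space. They always form a cone with $n+1$ explicit, linearly independent generators, and the equal-size theorem of \citet{doumont2025} is the case in which these generators are eigenprojections of the Laplacian. The same tools decide when profiles transfer between spaces and when graph kernels are Hamming kernels. Heat kernels keep a central role, since mixtures of geometric kernels approximate the whole class at an optimal rate that does not depend on the sizes.

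\paragraph{Limitations}
The results concern which covariances exist, and we report no optimization experiments. We do not characterize the functions that remain valid under all reweightings of the Hamming distance by lengthscales. Equations~\ref{eq:z} and~\ref{eq:a} contain alternating sums, so exact or high-precision arithmetic may be needed for large $n$. The constants in Theorem~\ref{thm:mixture} are not optimized.

\paragraph{Societal impact}
This work is mathematical, and we see no risks specific to it.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}
The proof has three steps: (1) we write the eigenvalues of a radial matrix as values of a linear functional on polynomials, (2) we show that each is a convex combination of $n+1$ of them, and (3) we compute the dual basis.

Let $\mathcal P_n$ be the space of real polynomials in $u$ of degree at most $n$. The polynomials $u^d(1+u)^{n-d}$, $0\le d\le n$, vanish to different orders at $0$, so they form a basis. Profiles therefore correspond bijectively to linear functionals on $\mathcal P_n$, through
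\[
L_\kappa\bigl(u^d(1+u)^{n-d}\bigr)=\kappa(d).
\]
This correspondence does not involve the sizes. For $S\subseteq[n]$, put
\[
p_S(u)=\prod_{i\notin S}(1+g_iu).
\]
Since $p_{[r]}$ has degree $n-r$, the polynomials $p_{[0]},\dots,p_{[n]}$ form a second basis of $\mathcal P_n$. The first lemma is the usual diagonalization of a product of Hamming schemes, in this notation.

\begin{lemma}\label{lem:spectrum}
For every profile, $\m K_\kappa=\sum_SL_\kappa(p_S)\,\m E_S$ and $a_r(\kappa)=L_\kappa(p_{[r]})$. In particular, $\kappa$ is valid if and only if $L_\kappa(p_S)\ge0$ for all $S\subseteq[n]$.
\end{lemma}
\begin{proof}
The matrix $\m M(u)=\bigotimes_i(\m I_i+u\m J_i)$ has entry $u^d(1+u)^{n-d}$ at each pair of points at distance $d$. Also,
\[
\m I_i+u\m J_i=(\m I_i-\m J_i/g_i)+(1+g_iu)\,\m J_i/g_i,
\]
so $\m M(u)=\sum_Sp_S(u)\m E_S$. Applying $L_\kappa$ entrywise gives the first identity. For the second, write
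\[
p_{[r]}=\bigl((1+u)-u\bigr)^r\prod_{i>r}\bigl((1+u)+(g_i-1)u\bigr).
\]
On expanding, the coefficient of $u^d(1+u)^{n-d}$ is the coefficient of $t^d$ in Equation~\ref{eq:a}.
\end{proof}

\begin{lemma}\label{lem:exchange}
\begin{enumerate}
\item[(a)] Every $p_S$ is a convex combination of $p_{[0]},\dots,p_{[n]}$.
\item[(b)] A matrix $\sum_S\theta_S\m E_S$ is radial if and only if Equation~\ref{eq:exchange} holds for all $i<j$ and all $R\subseteq[n]\setminus\{i,j\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying the identity $1+g_iu=\frac{g_i}{g_j}(1+g_ju)+\bigl(1-\frac{g_i}{g_j}\bigr)$ by $p_{R\cup\{i,j\}}$ gives
\begin{equation}\label{eq:polyexchange}
p_{R\cup\{j\}}=\frac{g_i}{g_j}\,p_{R\cup\{i\}}+\left(1-\frac{g_i}{g_j}\right)p_{R\cup\{i,j\}}.
\end{equation}
For $i<j$, this is a convex combination, because $g_i\le g_j$.

We prove (a) by induction on $w(S)=\sum_{l\notin S}(n+1-l)$. If $S=[r]$ for some $r$, there is nothing to prove. Otherwise, there are $i<j$ with $i\notin S$ and $j\in S$. Put $R=S\setminus\{j\}$. Both $R\cup\{i\}$ and $R\cup\{i,j\}$ have smaller $w$ than $S$, so Equation~\ref{eq:polyexchange} completes the step.

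If the matrix in (b) equals $\m K_\kappa$, then $\theta_S=L_\kappa(p_S)$ by Lemma~\ref{lem:spectrum}, and applying $L_\kappa$ to Equation~\ref{eq:polyexchange} gives Equation~\ref{eq:exchange}. Conversely, suppose that Equation~\ref{eq:exchange} holds, and choose $\kappa$ with $L_\kappa(p_{[r]})=\theta_{[r]}$ for all $r$. The same induction gives $L_\kappa(p_S)=\theta_S$ for all $S$, so the matrix is $\m K_\kappa$.
\end{proof}

\begin{lemma}\label{lem:dual}
The functional $L_{z_r}$ extracts the coefficient of $p_{[r]}$ in the basis $p_{[0]},\dots,p_{[n]}$.
\end{lemma}
\begin{proof}
For any nodes $t_1,t_2,\dots$ and $N_b=\prod_{l\le b}(u-t_l)$, Newton's expansion of a monomial is
\[
u^a=\sum_{b=0}^aH_{a-b}(t_1,\dots,t_{b+1})\,N_b.
\]
It follows by induction on $a$ from $uN_b=N_{b+1}+t_{b+1}N_b$ and the recurrence $H_c(t_1,\dots,t_{b+1})=H_c(t_1,\dots,t_b)+t_{b+1}H_{c-1}(t_1,\dots,t_{b+1})$. The nodes need not be distinct.

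Take $t_l=-1/g_{n+1-l}$ for $l\le n$ and $t_{n+1}=0$. Then $N_{n-r}=p_{[r]}/(g_{r+1}\cdots g_n)$. For $r\ge1$, the coefficient of $p_{[r]}$ in $u^{n-j}$ is therefore
\[
\frac{(-1)^{r-j}H_{r-j}(1/g_r,\dots,1/g_n)}{g_{r+1}\cdots g_n}
\]
if $j\le r$, and $0$ if $j>r$. For $r=0$, it is $1/|\X|$ if $j=0$, and $0$ otherwise. Since $u^d(1+u)^{n-d}=\sum_j\binom{n-d}{j}u^{n-j}$, the coefficient of $p_{[r]}$ in this polynomial is $z_r(d)$, as required.
\end{proof}

\getkeytheorem{main}
\begin{proof}
We begin with (ii). By Lemma~\ref{lem:dual}, the functionals $L_{z_r}$ form the basis dual to the $p_{[r]}$. Hence $L_\kappa=\sum_rL_\kappa(p_{[r]})L_{z_r}=\sum_ra_r(\kappa)L_{z_r}$, and this expansion is unique. By Lemma~\ref{lem:spectrum}, each $a_r(\kappa)$ is an eigenvalue of $\m K_\kappa$. By Lemma~\ref{lem:exchange}(a), every eigenvalue is a convex combination of the $a_r(\kappa)$. This identifies the extreme eigenvalues and gives the criterion for validity. The map $\kappa\mapsto(a_0(\kappa),\dots,a_n(\kappa))$ is a bijection onto $\R^{n+1}$, so no inequality is redundant.

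For (i), the numbers $\lambda_{[r]}=g_1+\dots+g_r$ are distinct, so the values $\Phi(\lambda_{[r]})$ range over all non-negative vectors. The first claim thus follows from (ii). On the range of $\m E_{[r]}$, the matrices $\m K_\kappa$ and $\Phi(\m\Delta)$ act as the scalars $a_r(\kappa)$ and $\Phi(\lambda_{[r]})$. These agree for all $r$ exactly when $\m K_\kappa=\m K^\Phi$.

For (iii), equal sizes give $p_S=p_{[r]}$ and $\lambda_S=\lambda_{[r]}$ with $r=|S|$. So $\m K^\Phi$ acts as $\Phi(\lambda_S)$ on the range of every $\m E_S$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mixed}} \label{app:mixed}
\getkeytheorem{mixed}
\begin{proof}
For fixed $y,y'$, Theorem~\ref{thm:main}(ii) gives a unique expansion with real coefficients $c_r(y,y')$. If every $c_r$ is a kernel, then $k$ is a sum of tensor products of kernels, and hence a kernel. Conversely, let $k$ be a kernel and let $f$ be a unit vector in the range of $\m E_{[r]}$. By Lemmas~\ref{lem:spectrum} and~\ref{lem:dual}, $f^\top\m Z_sf$ is $1$ for $s=r$ and $0$ otherwise. Therefore
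\[
c_r(y,y')=\sum_{\m x,\m x'}f(\m x)f(\m x')\,k((\m x,y),(\m x',y')),
\]
which is symmetric positive semi-definite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}} \label{app:transfer}
We use the following result of Hardy, Littlewood and P\'olya \citep[Lemma~2.B.1]{marshall2011}. Let $s,s'\in\R^n$ be non-increasing vectors with equal sums, such that $\sum_{i\le r}s'_i\le\sum_{i\le r}s_i$ for all $r$. Then $s'$ is obtained from $s$ by finitely many \emph{averaging steps}, each of which replaces two coordinates $a,b$ by $a'=ta+(1-t)b$ and $b'=(1-t)a+tb$ for some $t\in[0,1]$.

\getkeytheorem{transfer}
\begin{proof}
For $s\in\R^n$, let $C(s)\subseteq\mathcal P_n$ be the convex cone generated by the products $\prod_{i\in T}(u+s_i)$, $T\subseteq[n]$. Put $s_i=1/g_i$ and $s_i'=1/g_i'$. By Lemma~\ref{lem:spectrum}, $\kappa$ is valid on $\X$ if and only if $L_\kappa\ge0$ on $C(s)$, and likewise for $\X'$ and $C(s')$.

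\emph{Necessity.} Fix $0\le r<n$. The profile $z_{r+1}$ is valid on $\X$, and hence on $\X'$. Its functional $L$ vanishes on $p_{[r]}$, so $L(q)\ge0$ for
\[
q=\prod_{i>r}(u+s'_i)-\prod_{i>r}(u+s_i).
\]
This polynomial has degree at most $n-r-1$, and its coefficient of $u^{n-r-1}$ is $\sum_{i>r}(s_i'-s_i)$. On polynomials of degree at most $n-r-1$, Lemma~\ref{lem:dual} shows that $L$ is a positive multiple of that coefficient. The inequality follows.

\emph{Sufficiency.} Increasing a coordinate $a$ by $\eta\ge0$ replaces the cone by a subcone, since $u+a+\eta=(u+a)+\eta\cdot1$. So does an averaging step: $u+a'$ and $u+b'$ are convex combinations of $u+a$ and $u+b$, and
\[
(u+a')(u+b')=(u+a)(u+b)+t(1-t)(a-b)^2\cdot1.
\]
In both cases, multiplying by the unchanged factors writes every new generator as a non-negative combination of old ones.

Now increase $s_1$ by $\sum_is_i'-\sum_is_i\ge0$. The resulting vector is non-increasing and has the same sum as $s'$. Its tail sums are at most those of $s'$, so its initial sums are at least those of $s'$. Averaging steps therefore lead from it to $s'$, and $C(s')\subseteq C(s)$.
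\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}} \label{app:compare}
\getkeytheorem{compare}
\begin{proof}
Note that $n\ge2$, since the sizes are not all equal.

(i) Apply Lemma~\ref{lem:exchange}(b) with $\theta_S=\Phi(\lambda_S)$. If $g_i=g_j$, Equation~\ref{eq:exchange} holds automatically. If $g_i<g_j$, the three points are distinct and
\[
\lambda_R+g_j=\frac{g_i}{g_j}(\lambda_R+g_i)+\left(1-\frac{g_i}{g_j}\right)(\lambda_R+g_i+g_j).
\]
Equation~\ref{eq:exchange} then says precisely that $\Phi$ is affine on them. At least one such triple exists, which excludes strictly convex $\Phi$.

(ii) By (i), the heat kernel is a $\Phi$-kernel that is not a Hamming kernel. By Lemma~\ref{lem:spectrum}, a Hamming kernel $\m K_\kappa$ is a $\Phi$-kernel if and only if
\begin{equation}\label{eq:equalsums}
L_\kappa(p_S-p_T)=0\qquad\text{whenever }\lambda_S=\lambda_T.
\end{equation}
If there is no collision and $\lambda_S=\lambda_T$, then $S\setminus T$ and $T\setminus S$ carry the same multiset of sizes. So $p_S=p_T$, and Equation~\ref{eq:equalsums} always holds.

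Otherwise, let $(S,T)$ be a collision of least length $\nu\le n$, and put $W=[n]\setminus(S\cup T)$. For every $R\subseteq W$, we have $\lambda_{S\cup R}=\lambda_{T\cup R}$ and
\[
p_{S\cup R}-p_{T\cup R}=\left(\prod_{i\in T}(1+g_iu)-\prod_{i\in S}(1+g_iu)\right)\prod_{i\in W\setminus R}(1+g_iu).
\]
The first factor is non-zero, because the two products have different multisets of roots. Taking one $R$ of each cardinality $0,\dots,n-\nu$ gives $n-\nu+1$ polynomials of different degrees. Equation~\ref{eq:equalsums} thus confines $\kappa$ to a space of dimension at most $\nu$. The Hamming kernels span $n+1>\nu$ dimensions, so some of them are not $\Phi$-kernels. For the lower bound, $\m I$, $\m J=|\X|\m E_\emptyset$ and $\m\Delta$ belong to both classes, and their profiles are linearly independent.

It remains to show that $\nu\le2g_n$. No size occurs in both $S$ and $T$, since deleting one copy from each would give a shorter collision. Starting from $0$, add an unused size from $S$ whenever the running total is at most $0$, and subtract an unused size from $T$ whenever it is positive. Because $\lambda_S=\lambda_T$, this can be continued until all $\nu$ indices are used. Every total lies in $\{-g_n+1,\dots,g_n\}$. The totals after steps $1,\dots,\nu$ are distinct, since the steps between two equal totals would form a shorter collision. Hence $\nu\le2g_n$.

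(iii) Write $\m K=\sum_S\theta_S\m E_S$, so that $\m K^2=\sum_S\theta_S^2\m E_S$. Both $(\theta_S)$ and $(\theta_S^2)$ satisfy Equation~\ref{eq:exchange}. When $g_i<g_j$, both weights in that equation are positive, and strict convexity of the square forces
\[
\theta_{R\cup\{i\}}=\theta_{R\cup\{j\}}=\theta_{R\cup\{i,j\}}.
\]
This conclusion is symmetric in $i$ and $j$, so it holds whenever $g_i\ne g_j$. Let $S$ be a non-empty proper subset of $[n]$. There are $i\in S$ and $j\notin S$ with $g_i\ne g_j$, for otherwise all sizes would be equal. Taking $R=S\setminus\{i\}$ gives $\theta_S=\theta_{S\cup\{j\}}$. Repeating this, we find $\theta_S=\theta_{[n]}$ for all $S\ne\emptyset$. Therefore $\m K=\theta_{[n]}\m I+(\theta_\emptyset-\theta_{[n]})\m J/|\X|$.

Finally, let $\m\Delta'$ be the Laplacian of an undirected weighted graph on $\X$, and suppose that $e^{-\beta\m\Delta'}$ is radial for all $\beta>0$. Radial matrices form a linear subspace, so differentiating at $\beta=0$ shows that $\m\Delta'$ and $(\m\Delta')^2$ are radial. Hence $\m\Delta'\in\operatorname{span}(\m I,\m J)$, and all weights are equal. The $\Phi$-kernels of this graph lie in $\operatorname{span}(\m I,\m J)$, whereas the Hamming kernels span $n+1\ge3$ dimensions.
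\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixture}} \label{app:mixture}
For the upper bound, we (1) represent the profile by exchangeable random signs, (2) compare it with the moments of their empirical mean, and (3) replace that mean by a conditional expectation with values in $\mathcal I$. In the two lemmas, $\kappa$ is a valid profile with $\kappa(0)=1$.

\begin{lemma}\label{lem:signs}
There are exchangeable random variables $\epsilon_1,\dots,\epsilon_n\in\{-1,1\}$ such that $\E\prod_{i\in U}\epsilon_i=\kappa(|U|)$ for all $U\subseteq[n]$, and $\E[\epsilon_n\mid\epsilon_1,\dots,\epsilon_{n-1}]\in\mathcal I$ almost surely.
\end{lemma}
\begin{proof}
Let $v_{1}=(1+2u)/2$ and $v_{-1}=1/2$, so that $v_1+v_{-1}=1+u$ and $v_1-v_{-1}=u$. For $e\in\{-1,1\}^n$, define
\[
\mathbb P(\epsilon=e)=L_\kappa\Bigl(\prod_{i=1}^nv_{e_i}\Bigr).
\]
By restriction, $\kappa$ is valid on a space with sizes $(2,\dots,2)$, so these numbers are non-negative by Lemma~\ref{lem:spectrum}. They are invariant under permutations of $e$, and
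\[
\sum_e\mathbb P(\epsilon=e)\prod_{i\in U}e_i=L_\kappa\bigl(u^{|U|}(1+u)^{n-|U|}\bigr)=\kappa(|U|).
\]
For $U=\emptyset$, this shows that they sum to $1$. The profile is also valid on a space with sizes $(2,\dots,2,g_n)$. Hence, for all $e_1,\dots,e_{n-1}$, Lemma~\ref{lem:spectrum} gives
\[
\E\bigl[(1+(g_n-1)\epsilon_n)\,\mathbf 1\{\epsilon_i=e_i\text{ for all }i<n\}\bigr]
=L_\kappa\Bigl((1+g_nu)\prod_{i<n}v_{e_i}\Bigr)\ge0.
\]
So the conditional expectation is at least $-1/(g_n-1)$, and it is clearly at most $1$.
\end{proof}

In particular, $|\kappa|\le1$. Put $b=\lfloor n/2\rfloor$ and
\[
A=\frac1b\sum_{i=1}^b\epsilon_i,\qquad B=\frac1b\sum_{i=b+1}^{2b}\epsilon_i.
\]

\begin{lemma}\label{lem:moments}
For $1\le d\le b$,
\[
\bigl|\E A^d-\kappa(d)\bigr|\le\frac{2(d-1)}b
\qquad\text{and}\qquad
\bigl|\E[A^{d-1}(A-B)]\bigr|\le\frac2b.
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:smooth}
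l\,|\kappa(l-1)-\kappa(l+1)|\le2\qquad\text{for }1\le l\le b.
\end{equation}
For $i\in[l]$, let $\sigma_i=(\epsilon_{2i-1}+\epsilon_{2i})/2$ and
\[
Y_i=(1-\epsilon_{2i-1}\epsilon_{2i})\prod_{j\in[l]\setminus\{i\}}\sigma_j.
\]
Expanding the product gives $\E Y_i=\kappa(l-1)-\kappa(l+1)$. Moreover, $|Y_i|\le2$, and $Y_i\ne0$ only if $\sigma_i$ is the unique zero among $\sigma_1,\dots,\sigma_l$. Thus $|\sum_iY_i|\le2$, which proves Equation~\ref{eq:smooth}.

For integers $t,s\ge0$ with $t+s\le b$, let $F(t,s)=\E[A^t\epsilon_{b+1}\cdots\epsilon_{b+s}]$. We claim that
\begin{equation}\label{eq:step}
|F(t+1,s)-F(t,s+1)|\le\frac2b\qquad\text{if }t+s+1\le b,
\end{equation}
and that the difference vanishes for $t=0$. Since $\epsilon_i^2=1$, the power $A^t$ is a convex combination of monomials $\prod_{i\in U}\epsilon_i$ with $U\subseteq[b]$ and $|U|\le t$. It suffices to bound the difference with $A^t$ replaced by one such monomial. Put $l=|U|+s$. Multiplying by $\epsilon_{b+s+1}$ raises the degree to $l+1$. Multiplying by $\epsilon_i$ with $i\le b$ does the same if $i\notin U$, and lowers the degree to $l-1$ if $i\in U$. The difference is therefore $0$ if $U=\emptyset$, and otherwise equals
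\[
\frac{|U|}b\bigl(\kappa(l-1)-\kappa(l+1)\bigr).
\]
As $|U|\le l\le b$, Equation~\ref{eq:smooth} proves the claim.

Telescoping from $F(0,d)=\kappa(d)$ to $F(d,0)=\E A^d$ takes $d$ steps, the first of which vanishes. This gives the first bound. The second is Equation~\ref{eq:step} with $t=d-1$ and $s=0$, because $\E[A^{d-1}B]=F(d-1,1)$ by exchangeability.
\end{proof}

\getkeytheorem{mixture}
\begin{proof}
(i) Let $\mathcal F=\sigma(\epsilon_1,\dots,\epsilon_b)$ and $V=\E[\epsilon_n\mid\mathcal F]$, and let $\mu$ be the law of $V$. Since $b\le n-1$, Lemma~\ref{lem:signs} and the tower property give $V\in\mathcal I$. By exchangeability, $V=\E[B\mid\mathcal F]$, and $A$ and $B$ have the same law.

For $d=1$, we have $\E V=\kappa(1)$. For $d>b$, the claimed bound exceeds $2$ and is trivial. So let $2\le d\le b$, and put $\delta_d=\E B^d-\E V^d$.

Suppose that $d$ is even. Conditional Jensen's inequality gives $\delta_d\ge0$. Convexity also gives $V^d\ge A^d+dA^{d-1}(V-A)$. Since $A$ is $\mathcal F$-measurable, $\E[A^{d-1}V]=\E[A^{d-1}B]$. Taking expectations and using Lemma~\ref{lem:moments}, we obtain
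\[
0\le\delta_d\le d\,\E[A^{d-1}(A-B)]\le\frac{2d}b.
\]
Suppose that $d\ge3$ is odd. The functions $x\mapsto\frac d{d-2}x^{d-1}\pm x^d$ have second derivatives $d(d-1)x^{d-3}(1\pm x)$, so both are convex on $[-1,1]$. Conditional Jensen's inequality and the even case give
\[
|\delta_d|\le\frac d{d-2}\,\delta_{d-1}\le\frac{6(d-1)}b.
\]
In both cases, $|\delta_d|\le6(d-1)/b$. With Lemma~\ref{lem:moments} and $b\ge(n-1)/2$, this yields
\[
|\kappa(d)-\E V^d|\le|\kappa(d)-\E A^d|+|\delta_d|\le\frac{8(d-1)}b\le\frac{16(d-1)}{n-1}.
\]

(ii) Let $j=\lfloor D/2\rfloor\ge1$ and $r=\lfloor n/(2j)\rfloor\ge1$, so that $n/(4j)\le r\le n/(2j)$. Consider
\[
\kappa(d)=\binom{n-d}r\bigg/\binom nr=\prod_{i=0}^{r-1}\left(1-\frac d{n-i}\right).
\]
Its matrix is the average, over all $r$-element sets $U\subseteq[n]$, of the kernels $\mathbf 1\{x_i=x_i'\text{ for all }i\in U\}$. So $\kappa$ is valid for all sizes. The value $\kappa(j)$ is the probability that a uniformly random such $U$ misses a fixed $j$-element set, and a union bound gives $\kappa(j)\ge1-rj/n\ge1/2$.

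For $0\le i<r$, put $t_i=j/(n-i)$. Since $2j+r-1\le2jr\le n$, we have $j/n\le t_i\le1/2$. Hence
\[
0\le1-2t_i=(1-t_i)^2-t_i^2\le(1-t_i)^2(1-j^2/n^2).
\]
Multiplying over $i$ gives $\kappa(2j)\le\kappa(j)^2e^{-y}$, where $y=rj^2/n^2$ satisfies $j/(4n)\le y\le1/4$. As $1-e^{-y}\ge y/(1+y)\ge4y/5$, we get
\[
\kappa(j)^2-\kappa(2j)\ge\frac14\cdot\frac45\cdot\frac j{4n}=\frac j{20n}.
\]
Let $\mu_d=\int\rho^d\,\mathrm d\mu(\rho)$, and let $\eta$ be the maximum in the statement. Since $\mu_{2j}\ge\mu_j^2$ and $|\mu_j|,|\kappa(j)|\le1$,
\[
\kappa(j)^2-\kappa(2j)\le\bigl(\kappa(j)^2-\mu_j^2\bigr)+\bigl(\mu_{2j}-\kappa(2j)\bigr)\le3\eta.
\]
Therefore $\eta\ge j/(60n)\ge(D-1)/(120n)$.
\end{proof}

\end{document}
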